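\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Dmin}{\Delta_{\min}}

\title{A Short Proof of Best-of-Both-Worlds Guarantees for\\
Follow-the-Perturbed-Leader in Matroid Semi-Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follow-the-Perturbed-Leader (FTPL) with geometric resampling learns in matroid
semi-bandits using only the greedy algorithm. \citet{chen2026matroid} showed
that, with Fr\'echet or Pareto perturbations of shape $2$, it has
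$O(\sqrt{mdT})$ adversarial regret and logarithmic stochastic regret, where $m$
is the rank and $d$ is the number of base-arms. We give a short, self-contained
proof of these guarantees, and of their bounds for all other shapes $\alpha>1$,
for the same algorithm and learning rates. The adversarial bound follows from
one coupling of random sets, and the stochastic bound from single exchanges with
the optimal basis. The proof also reduces the additive term in the stochastic
bound from $O(m^3d/\Dmin)$ to $O(md/\Dmin)$, where $\Dmin$ is the smallest gap.
\end{abstract}

\section{Introduction}

In a combinatorial semi-bandit problem, a learner repeatedly picks a feasible
subset of $d$ base-arms and sees the losses of the base-arms it picked. When the
feasible subsets are the bases of a matroid of rank $m$, this is the matroid
semi-bandit problem \citep{kveton2014matroid}. Examples include choosing $m$
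items, choosing one item from each category, and choosing a spanning tree.

The achievable regret over $T$ rounds depends on how the losses arise. It is
logarithmic in $T$ for i.i.d.\ losses \citep{kveton2014matroid}, while the
worst-case order for adversarial losses is $\sqrt{mdT}$
\citep{audibert2014regret}. An algorithm that attains both rates without being
told the setting has a Best-of-Both-Worlds (BOBW) guarantee
\citep{bubeck2012best}.

\citet{chen2026matroid} proved such a guarantee for Follow-the-Perturbed-Leader
(FTPL) on every matroid. Theirs is the only proof of this result that we know,
and it has two long parts. The adversarial part bounds a ratio of integrals by
two inductions over contractions and deletions, which reduce the problem to
minors with equal losses. The stochastic part adds the optimal base-arms one at
a time, tracks how the greedy basis reacts, and treats large loss estimates
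separately. Both parts import lemmas from analyses of special cases
\citep{lee2024follow,chen2026further}.

\paragraph{Contribution of the Paper}
We reprove all three regret theorems of \citet{chen2026matroid}, replacing each
of the two parts by a short argument.
\begin{itemize}[leftmargin=*]
\item For the adversarial setting, we show that the perturbations $r_i$ satisfy
\[
\sum_{i}\Prob[r_i\le x\mid i\text{ is selected}]\le mx^\alpha
\]
at every cumulative loss vector (Lemma~\ref{lem:key}). The proof is a coupling in
the original matroid, with no induction and no minors. One integration then
bounds the stability term.
\item For the stochastic setting, we bound the stability term by the selection
probabilities of the suboptimal base-arms (Lemma~\ref{lem:local}). Each optimal
base-arm is handled on its own, and one estimate covers loss estimates of all
sizes. This also saves a factor $m^2$ in the additive term.
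\end{itemize}
Beyond elementary probability and calculus, we use without proof only the three
textbook facts about matroids stated in Section~\ref{sec:matroids}.

\subsection{Related Work}

\paragraph{Follow-the-Perturbed-Leader.}
BOBW guarantees for FTPL were obtained for multi-armed bandits by
\citet{honda2023follow} and \citet{lee2024follow}, and with adaptive learning
rates by \citet{lee2026adaptive}. For $m$-set semi-bandits,
\citet{zhan2025follow} gave nearly optimal bounds and \citet{chen2026further}
reached the optimal adversarial rate. We keep two standard steps from this line
of work. One is the split into stability and penalty terms, which comes from the
be-the-leader argument \citep{kalai2005efficient} and which we use essentially in
the form of \citet{zhan2025follow}. The other, due to \citet{honda2023follow},
reduces stability to the mean of $1/r_i$ given that $i$ is selected. Both are
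proved again below.

\paragraph{Combinatorial semi-bandits.}
Earlier BOBW algorithms for semi-bandits are based on regularization
\citep{wei2018more,zimmert2019beating,ito2021hybrid}. Our last step is the
self-bounding technique used there and in \citet{zimmert2021tsallis}. In that
step we absorb a term linear in the suboptimal selection probabilities once $t$
is large, a device that \citet{zhan2025follow} also apply to FTPL.

\paragraph{Random sampling in matroids.}
The proof of Lemma~\ref{lem:key} uses two known ideas. The first is to write a
random set as a union of two independent ones, often called sprinkling. The
second is the count behind the sampling lemma of \citet{karger1995randomized} and
\citet{karger1998random}. \citet[Lemma~D.6 and the proof of
Lemma~4.4]{chen2026matroid} use both ideas after their reduction to equal losses.
Our observation is that log-concavity of the distribution function lets one apply
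them at arbitrary losses, so the reduction can be dropped.

\section{Preliminaries}

We write $[d]=\{1,\dots,d\}$, $e_i$ for the $i$-th unit vector, and $\one_A$ for
the indicator vector of $A\subset[d]$.

\subsection{Matroids \& Matroid Semi-Bandits}\label{sec:matroids}

\paragraph{Matroids.}
Fix a matroid of rank $m\ge1$ on $[d]$. The closure $\cl(E)$ of a set $E$
consists of the elements whose addition to $E$ does not raise its rank, and
$E\subset E'$ implies $\cl(E)\subset\cl(E')$. We assume that every element lies
in some basis. This loses nothing: other elements are never played and can be
deleted, and the proofs use $d$ only as an upper bound on the number of
base-arms. We need the following facts \citep[see][]{oxley2011matroid}, in which
$A^*$ is any basis.
\begin{enumerate}[label=(M\arabic*)]
\item\label{M1} \emph{Greedy rule} \citep{edmonds1971matroids}. If
$v\in\mathbb{R}^d$ has distinct entries, the basis $A(v)$ of maximum weight is
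unique, and $i\in A(v)$ if and only if $i\notin\cl(\{j:v_j>v_i\})$.
\item\label{M2} \emph{Fundamental circuits.} For $j\notin A^*$, let $K_j$ be the
set of $k\in A^*$ such that $(A^*\setminus\{k\})\cup\{j\}$ is a basis. Then
$K_j\ne\varnothing$ and $j\in\cl(K_j)$.
\item\label{M3} \emph{Bijective exchange} \citep{brualdi1969comments}. For every
basis $A$ there is a bijection $\sigma:A\setminus A^*\to A^*\setminus A$ with
$\sigma(j)\in K_j$ for all $j$.
\end{enumerate}

\paragraph{Matroid Semi-Bandits.}
The action set is $\cA=\{\one_A:A\text{ is a basis}\}$. In round $t$ the
environment fixes $\ell_t\in[0,1]^d$. The learner then plays $a_t\in\cA$ and sees
$\ell_{t,i}$ for those $i$ with $a_{t,i}=1$. The pseudo-regret is
\[
\Reg(T)=\E\Big[\sum_{t=1}^T\langle\ell_t,a_t-a^*\rangle\Big],
\]
where $a^*=\one_{A^*}$ minimizes $\E[\sum_t\langle\ell_t,a\rangle]$ over $\cA$.
We assume $|\cA|\ge2$, as the regret vanishes otherwise.

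In the adversarial setting, $\ell_t$ may depend arbitrarily on the past. In the
stochastic setting, the $\ell_t$ are i.i.d.\ with mean $\mu$, and the gaps are
\[
\Delta_j=\min_{a\in\cA:\,a_j=1}\langle\mu,a-a^*\rangle\quad(j\notin A^*),
\qquad \Dmin=\min_{j\notin A^*}\Delta_j .
\]

\subsection{Follow-the-Perturbed-Leader}

Fix $\alpha>1$ and $c>0$. Given loss estimates $\hat\ell_1,\dots,\hat\ell_{t-1}$,
put
\[
\hat L_t=\sum_{s<t}\hat\ell_s,\qquad
\eta_t=\frac{c}{\sqrt t}\,m^{\frac12-\frac1\alpha}d^{\frac1\alpha-\frac12},
\qquad \lambda_t=\eta_t\hat L_t .
\]
FTPL draws $r_t\in\mathbb{R}^d$ with i.i.d.\ entries and plays the basis
$A(r_t-\lambda_t)$. Ties have probability zero and are ignored throughout. The
entries have density $f$ and distribution function $F$, which vanishes up to a
point $\nu$ and for $x>\nu$ equals
\[
F(x)=e^{-x^{-\alpha}}\quad(\text{Fr\'echet},\ \nu=0)
\qquad\text{or}\qquad
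F(x)=1-x^{-\alpha}\quad(\text{Pareto},\ \nu=1).
\]
We treat the two distributions together through three properties.
\begin{enumerate}[label=(D\arabic*)]
\item\label{D1} $1/(1+x^\alpha)\le 1-F(x)\le x^{-\alpha}$ for all $x>0$.
\item\label{D2} $\log F$ is concave on $(\nu,\infty)$.
\item\label{D3} $f$ is bounded, and $x^{\alpha+1}f(x)$ is nondecreasing on
$(\nu,\infty)$.
\end{enumerate}
For the Fr\'echet distribution, \ref{D1} is $u/(1+u)\le1-e^{-u}\le u$ at
$u=x^{-\alpha}$, and we have $\log F(x)=-x^{-\alpha}$ and
$x^{\alpha+1}f(x)=\alpha F(x)$. For the Pareto distribution, \ref{D1} is
immediate, $F$ itself is concave on $(1,\infty)$, and $x^{\alpha+1}f(x)=\alpha$.

\subsection{Geometric Resampling}

Let $w_{t,i}>0$ be the probability that $a_{t,i}=1$ given the past. Geometric
resampling \citep{neu2016importance} recomputes $A(r'-\lambda_t)$ with fresh
perturbations $r'$ until every played base-arm has appeared. For a played
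base-arm $i$, let $M_{t,i}$ be the index of the first draw that contains it, and
set $\hat\ell_{t,i}=\ell_{t,i}M_{t,i}$. For the others, set $\hat\ell_{t,i}=0$.

Given the past, $\ell_t$ and $a_t$, the count $M_{t,i}$ is geometric on
$\{1,2,\dots\}$ with parameter $w_{t,i}$. Its mean is $1/w_{t,i}$ and its second
moment is at most $2/w_{t,i}^2$. Hence $\hat\ell_t$ is unbiased for $\ell_t$, and
resampling takes at most $\sum_iw_{t,i}/w_{t,i}\le d$ greedy calls per round in
expectation.

\section{Main Results}

All three theorems concern the algorithm above with either distribution. The
constants in $O(\cdot)$ depend only on $\alpha$ and $c$, and stay bounded as
$\alpha\to2$. We start with the adversarial bound, proved in
Appendix~\ref{app:adv}.

\begin{theorem}\label{thm:adv}
In the adversarial setting, for every $\alpha>1$,
\[
\Reg(T)\le\frac{2\alpha}{\alpha-1}\Big(2(\alpha+1)c+\frac1c\Big)\sqrt{mdT}.
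\]
\end{theorem}

For $\alpha=2$ the learning rate is $\eta_t=c/\sqrt t$, and the next theorem
completes the BOBW guarantee.

\begin{theorem}\label{thm:sto}
In the stochastic setting with a unique optimal action, for $\alpha=2$,
\[
\Reg(T)\le O\Big(\sum_{j\notin A^*}\frac{\log T}{\Delta_j}\Big)
+O\Big(\frac{md}{\Dmin}\Big).
\]
\end{theorem}

The same proof, given in Appendix~\ref{app:sto}, covers the other shapes.

\begin{theorem}\label{thm:other}
Let $\gamma=\frac{\alpha-2}{2(\alpha-1)}$ if $\alpha>2$, and
$\gamma=1-\frac\alpha2$ if $1<\alpha<2$. In the stochastic setting with a unique
optimal action,
\[
\Reg(T)\le O\Big(\sum_{j\notin A^*}
\frac{(dT/m)^{\gamma}}{\gamma\,\Delta_j^{1-2\gamma}}\Big)
+O\Big(\frac{md}{\Dmin}\Big).
\]
\end{theorem}

These are Theorems~3.1--3.3 of \citet{chen2026matroid} with smaller additive
terms. Their Theorem~3.2 has the additive term $O(m^3d/\Dmin)$. The statement of
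their Theorem~3.3 shows only the term that grows with $T$, which agrees with
ours. Its proof gives further terms independent of $T$, among them
$O(m^{(2\alpha-1)/(\alpha-1)}d/\Dmin)$.

\section{Regret Analysis}

Fix $\lambda\in\mathbb{R}^d$ and let $r$ be a perturbation vector. We write
\[
A_\lambda=A(r-\lambda),\qquad
w_i=\phi_i(\lambda)=\Prob[i\in A_\lambda],\qquad
W=\sum_{j\notin A^*}w_j .
\]
Thus $\sum_iw_i=m$ and $w_t=\phi(\lambda_t)$. The set of base-arms that would
precede $i$ if $r_i$ were equal to $z$ is
\[
E_i(z)=\{j\ne i:r_j-\lambda_j>z-\lambda_i\}.
\]
It depends only on $r_{-i}=(r_j)_{j\ne i}$, and it shrinks as $z$ grows. By
\ref{M1},
\begin{equation}\label{eq:select}
i\in A_{\lambda+ye_i}\iff i\notin\cl(E_i(r_i-y)).
\end{equation}
So $q_i(z)=\Prob[i\notin\cl(E_i(z))]$ is the probability that $i\in A_\lambda$
given $r_i=z$. It also follows that $\phi_i$ is nonincreasing in $\lambda_i$ and
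nondecreasing in every other coordinate. In particular,
\[
D_i(y)=\phi_i(\lambda)-\phi_i(\lambda+ye_i)
\]
is nonnegative and nondecreasing for $y\ge0$.

\subsection{Regret Decomposition}

For $\eta>0$, and with $M_i$ geometric with parameter $w_i$, define the
\emph{stability term} of base-arm $i$ and the \emph{penalty term} by
\[
S_i(\lambda,\eta)=w_i\,\E[M_iD_i(\eta M_i)],\qquad
H(\lambda)=\E\Big[\sum_{j\in A_\lambda\setminus A^*}r_j\Big].
\]
The next two lemmas are routine and are proved in Appendix~\ref{app:penalty}.

\begin{lemma}[regret decomposition]\label{lem:decomp}
We have $\Reg(T)\le\sum_{t=1}^T\E[U_t]$, where
\[
U_t=\sum_iS_i(\lambda_t,\eta_t)+\frac{H(\lambda_t)}{t\eta_t}.
\]
\end{lemma}

\begin{lemma}[penalty term]\label{lem:penalty}
For every $\lambda\in\mathbb{R}^d$,
\[
H(\lambda)\le\frac{\alpha}{\alpha-1}\sum_{j\notin A^*}w_j^{1-\frac1\alpha}
\le\frac{\alpha}{\alpha-1}\,m^{1-\frac1\alpha}d^{\frac1\alpha}.
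\]
\end{lemma}

\subsection{Stability of Base-Arm Selection Probability}

The main lemma limits the number of base-arms that are likely to have a small
perturbation when they are selected.

\begin{lemma}\label{lem:key}
For every $\lambda\in\mathbb{R}^d$ and $x>0$,
\[
\sum_i\Prob[r_i\le x\mid i\in A_\lambda]\le\frac{mF(x)}{1-F(x)}\le mx^\alpha .
\]
\end{lemma}

The idea is to multiply the quantile of $r_i$ by $p=F(x)$. This harms $i$ at
least as much as letting each base-arm of smaller loss jump ahead of $i$
independently with probability $1-p$. The probabilities of surviving these jumps
alone sum over $i$ to at most $m/(1-p)$. Integrating over $x$ gives the stability
bound. Both lemmas are proved in Appendix~\ref{app:stability}.

\begin{lemma}[stability term]\label{lem:stab}
For every $\lambda\in\mathbb{R}^d$, $\eta>0$ and $i\in[d]$,
\begin{equation}\label{eq:stab-one}
S_i(\lambda,\eta)\le2(\alpha+1)\eta\,\E[1/r_i\mid i\in A_\lambda].
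\end{equation}
Moreover,
\begin{equation}\label{eq:stab-all}
\sum_iS_i(\lambda,\eta)\le
\frac{2\alpha(\alpha+1)}{\alpha-1}\,\eta\,m^{\frac1\alpha}d^{1-\frac1\alpha}.
\end{equation}
\end{lemma}

\subsection{Outline for Stochastic Regret Bound}

The self-bounding technique needs bounds that vanish as the learner concentrates
on $A^*$. Lemma~\ref{lem:penalty} already has this form. The following lemma,
proved in Appendix~\ref{app:local}, is its counterpart for stability.

\begin{lemma}\label{lem:local}
There is a constant $C_\alpha$ such that, for every $\lambda\in\mathbb{R}^d$ and
$0<\eta\le1$,
\[
\sum_iS_i(\lambda,\eta)\le C_\alpha\,\eta
\Big(\sum_{j\notin A^*}w_j^{\frac1\alpha}
+m^{\frac1\alpha}d^{1-\frac1\alpha}\,W\Big).
\]
\end{lemma}

For $\alpha=2$ and $\eta_t\le1$, the two lemmas give
\[
U_t\le O\Big(\sum_{j\notin A^*}
\Big(\sqrt{w_{t,j}/t}+w_{t,j}\sqrt{md/t}\Big)\Big),
\]
while the regret of round $t$ is at least
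$\E[\sum_{j\notin A^*}\Delta_jw_{t,j}]$. After $O(md/\Dmin^2)$ rounds, the term
linear in $w_{t,j}$ is at most $\Delta_jw_{t,j}/4$. The earlier rounds cost
$O(md/\Dmin)$ by the adversarial estimate. The square-root term is at most
$\Delta_jw_{t,j}/4+O(1/(t\Delta_j))$, and summing over $t$ gives the logarithm.

\section{Conclusion}

We gave a short proof of the BOBW guarantee of FTPL in matroid semi-bandits and
reduced its additive term to $O(md/\Dmin)$. The argument relies on the greedy
rule, which makes the selection of a base-arm a decreasing function of the set
that precedes it. We do not know whether a similar coupling exists for action
sets other than matroids, or whether the additive term is tight for this
algorithm.

\appendix

\section{Analysis of the Decomposition and the Penalty Term}\label{app:penalty}

\subsection{Proof of Lemma~\ref{lem:decomp}}

Let $\Psi(s,L)=\E_r[\max_{a\in\cA}\langle a-a^*,sr-L\rangle]$. It is nonnegative,
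and it is finite because $\alpha>1$. Put $s_t=1/\eta_t$ and $s_0=0$, so that
$0\le s_t-s_{t-1}\le1/(t\eta_t)$. In each difference below, insert the maximizer
of the first term into the second term. Since $r\ge0$, this gives
\begin{align*}
\Psi(s_t,\hat L_t)-\Psi(s_{t-1},\hat L_t)
&\le(s_t-s_{t-1})\,\E_r\big[\langle\one_{A_{\lambda_t}}-a^*,r\rangle\big]
\le\frac{H(\lambda_t)}{t\eta_t},\\
\Psi(s_t,\hat L_{t+1})-\Psi(s_t,\hat L_t)
&\le-\langle\hat\ell_t,\phi(\lambda_t+\eta_t\hat\ell_t)-a^*\rangle .
\end{align*}
Summed over $t$, the left-hand sides telescope to $\Psi(s_T,\hat L_{T+1})\ge0$.
Therefore
\[
\sum_{t=1}^T\langle\hat\ell_t,w_t-a^*\rangle\le\sum_{t=1}^T
\Big(\langle\hat\ell_t,\phi(\lambda_t)-\phi(\lambda_t+\eta_t\hat\ell_t)\rangle
+\frac{H(\lambda_t)}{t\eta_t}\Big).
\]
The left-hand side has expectation $\Reg(T)$ by unbiasedness. On the right, only
played base-arms contribute to the inner product. For such a base-arm we have
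$\hat\ell_{t,i}\le M_{t,i}$. With $D_i$ taken at $\lambda=\lambda_t$, the
monotonicity of $\phi_i$ and $\hat\ell_t\ge0$ give
\[
\hat\ell_{t,i}\big(\phi_i(\lambda_t)-\phi_i(\lambda_t+\eta_t\hat\ell_t)\big)
\le\hat\ell_{t,i}D_i(\eta_t\hat\ell_{t,i})\le M_{t,i}D_i(\eta_tM_{t,i}).
\]
As $i$ is played with probability $w_{t,i}$, its expected contribution given the
past is at most $S_i(\lambda_t,\eta_t)$. \qed

\subsection{Proof of Lemma~\ref{lem:penalty}}

For $u,v>0$, splitting the integral at $x=(v/u)^{1/\alpha}$ shows that
\begin{equation}\label{eq:integral}
\int_0^\infty\min\{u,vx^{-\alpha}\}\dd x
=\frac{\alpha}{\alpha-1}\,u^{1-\frac1\alpha}v^{\frac1\alpha}.
\end{equation}
By \ref{D1},
\[
H(\lambda)=\sum_{j\notin A^*}\int_0^\infty\Prob[j\in A_\lambda,\ r_j>x]\dd x
\le\sum_{j\notin A^*}\int_0^\infty\min\{w_j,x^{-\alpha}\}\dd x,
\]
and \eqref{eq:integral} gives the first inequality. The second follows from
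Jensen's inequality and $\sum_jw_j=m$. \qed

\section{Analysis of the Stability Term}\label{app:stability}

\subsection{Proof of Lemma~\ref{lem:key}}

The second inequality is the lower bound in \ref{D1}. For the first, let
$p=F(x)<1$. We may assume $p>0$, since otherwise the sum is zero. Relabel the
base-arms so that $\lambda_1\le\lambda_2\le\cdots$. Let $B$ be a random set,
independent of $r$, that contains each base-arm independently with probability
$1-p$. Put
\[
B_i=\{j\in B:j<i\},\qquad \pi_i=\Prob[i\notin\cl(B_i)].
\]
The set $\{i\in B:i\notin\cl(B_i)\}$ is what the greedy algorithm keeps when it
scans $B$ in order, so it has at most $m$ elements. The event $i\in B$ is
independent of $B_i$, so taking expectations gives $(1-p)\sum_i\pi_i\le m$. It
therefore suffices to show that
\begin{equation}\label{eq:goal}
\Prob[r_i\le x,\ i\in A_\lambda]\le p\,\pi_iw_i\qquad\text{for every }i.
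\end{equation}

Take $\nu<z'<z$ with $F(z')=pF(z)$. For every $s\ge0$ we have
\[
F(z'-s)\le pF(z-s).
\]
This is trivial if $z'-s\le\nu$. Otherwise, by \ref{D2}, the increment of
$\log F$ over $[z'-s,z-s]$ is at least its increment $\log(1/p)$ over $[z',z]$.

Now $\Prob[j\notin E_i(z)]=F(z-(\lambda_i-\lambda_j))$ for $j\ne i$. Hence
\[
\Prob[j\notin E_i(z')]\le\Prob[j\notin E_i(z)\cup B_i]\qquad\text{for all }j\ne i.
\]
For $j<i$ this is the previous inequality with $s=\lambda_i-\lambda_j$, and for
$j>i$ it holds because $z'<z$. Each of the sets $E_i(z')$ and $E_i(z)\cup B_i$
contains its elements independently, so the two can be coupled in such a way that
the first contains the second. An element outside the closure of a union is
outside the closure of each part, and $E_i(z)$ is independent of $B_i$. Thus
\[
q_i(z')\le\Prob[i\notin\cl(E_i(z)\cup B_i)]\le\pi_i\,q_i(z).
\]
In other words, $q_i(F^{-1}(pu))\le\pi_iq_i(F^{-1}(u))$ for $0<u<1$. Since
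$F(r_i)$ is uniform on $(0,1)$,
\begin{align*}
\Prob[r_i\le x,\ i\in A_\lambda]
&=\int_0^pq_i(F^{-1}(u))\dd u=p\int_0^1q_i(F^{-1}(pu))\dd u\\
&\le p\,\pi_i\int_0^1q_i(F^{-1}(u))\dd u=p\,\pi_iw_i,
\end{align*}
which is \eqref{eq:goal}. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

For $z>\nu$ and $y\ge0$, \ref{D3} and Bernoulli's inequality give
\[
\frac{f(z+y)}{f(z)}\ge\Big(1+\frac yz\Big)^{-(\alpha+1)}\ge1-(\alpha+1)\frac yz .
\]
By \eqref{eq:select},
$\phi_i(\lambda+ye_i)=\E[q_i(r_i-y)]\ge\int_\nu^\infty q_i(z)f(z+y)\dd z$. Hence
\[
D_i(y)\le\int_\nu^\infty q_i(z)\big(f(z)-f(z+y)\big)\dd z
\le(\alpha+1)\,y\,w_i\,\E[1/r_i\mid i\in A_\lambda].
\]
Together with $\E[M_i^2]\le2/w_i^2$, this proves \eqref{eq:stab-one}. By
Lemma~\ref{lem:key},
\[
\sum_i\E[1/r_i\mid i\in A_\lambda]
=\int_0^\infty\sum_i\Prob[r_i<1/s\mid i\in A_\lambda]\dd s
\le\int_0^\infty\min\{d,ms^{-\alpha}\}\dd s,
\]
and \eqref{eq:stab-all} follows from \eqref{eq:integral}. \qed

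\subsection{Proof of Theorem~\ref{thm:adv}}\label{app:adv}

The learning rate satisfies
\begin{equation}\label{eq:rate}
\eta_t\,m^{\frac1\alpha}d^{1-\frac1\alpha}=c\sqrt{\frac{md}{t}},\qquad
\frac{m^{1-\frac1\alpha}d^{\frac1\alpha}}{t\eta_t}=\frac1c\sqrt{\frac{md}{t}}.
\end{equation}
Lemmas~\ref{lem:penalty} and~\ref{lem:stab} therefore give
\begin{equation}\label{eq:Uadv}
U_t\le C_0\sqrt{\frac{md}{t}},\qquad
C_0=\frac{\alpha}{\alpha-1}\Big(2(\alpha+1)c+\frac1c\Big).
\end{equation}
Now apply Lemma~\ref{lem:decomp} and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. \qed

\section{Regret Bound for Stochastic Bandits}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

In this proof, $X\lesssim Y$ means $X\le CY$ for a constant $C$ depending only on
$\alpha$. Let $\varepsilon=(1-F(5))/2\le1/10$. If $W\ge\varepsilon$, the lemma
follows from \eqref{eq:stab-all}. Assume from now on that $W<\varepsilon$. Every
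basis other than $A^*$ contains some $j\notin A^*$, so
$\Prob[A_\lambda\ne A^*]\le W$.

For $j\notin A^*$, define the margin
\[
\delta_j=\lambda_j-\max_{k\in K_j}\lambda_k .
\]
It plays the role of the shifted loss $\underline{\lambda}_j$ of
\citet{chen2026matroid}, and \eqref{eq:margin} below is the analogue of their
Lemma~E.3(i).

\paragraph{The margins are large.}
Fix $j\notin A^*$, and let $k\in K_j$ attain the maximum above. Let $G$ be the
event that $r_k\le4$ and that $A^*$ is the heaviest basis avoiding $j$ under the
weights $r-\lambda$. This event is independent of $r_j$, and
$\Prob[G]\ge1-4^{-\alpha}-W\ge1/2$.

Suppose that $G$ occurs and $r_j>\delta_j+4$. Then
$r_j-\lambda_j>r_k-\lambda_k$, so the basis $(A^*\setminus\{k\})\cup\{j\}$ is
heavier than every basis avoiding $j$, and $j\in A_\lambda$. Thus
\[
w_j\ge\tfrac12\big(1-F(\delta_j+4)\big).
\]
Since $w_j<\varepsilon$, this forces $\delta_j>1$. Then $\delta_j+4\le5\delta_j$,
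and \ref{D1} gives $w_j\ge\frac14(5\delta_j)^{-\alpha}$. We have shown that
\begin{equation}\label{eq:margin}
\delta_j>1\quad\text{and}\quad\delta_j^{-\alpha}\lesssim w_j
\qquad\text{for all }j\notin A^*.
\end{equation}

\paragraph{A selected base-arm must overcome its margin.}
For $j\notin A^*$, $i\in A^*$ and $y\ge0$, we have
\begin{equation}\label{eq:overcome}
j\in A_{\lambda+ye_i}\ \Longrightarrow\ r_j+y\ge\delta_j .
\end{equation}
Indeed, under the weights $r-\lambda-ye_i$, every element of $K_j$ has weight at
least $\delta_j-\lambda_j-y$. If $r_j+y<\delta_j$, all of them precede $j$, and
$j$ is rejected by \ref{M1} and \ref{M2}.

\paragraph{Suboptimal base-arms.}
Let $j\notin A^*$. By \eqref{eq:overcome} with $y=0$, we have
$\E[1/r_j\mid j\in A_\lambda]\le1/\delta_j$. So \eqref{eq:stab-one} and
\eqref{eq:margin} give
\begin{equation}\label{eq:subopt}
S_j(\lambda,\eta)\lesssim\eta\,w_j^{1/\alpha}.
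\end{equation}

\paragraph{Optimal base-arms.}
Let $i\in A^*$ and $y\ge0$. By \eqref{eq:select}, $D_i(y)$ is the probability
that $i\in A_\lambda$ and $i\notin A_{\lambda+ye_i}$. This event has two
consequences.
\begin{itemize}[leftmargin=*]
\item The perturbation $r_i$ lies in an interval of length $y$ determined by
$r_{-i}$. This is because the set $\{z:i\notin\cl(E_i(z))\}$ is closed upward,
and it contains $r_i$ but not $r_i-y$.
\item Some $j\notin A^*$ has $r_j+y\ge\delta_j$, by \eqref{eq:overcome} and
$A_{\lambda+ye_i}\ne A^*$. This condition involves only $r_{-i}$.
\end{itemize}
Conditioning on $r_{-i}$ and taking a union bound, we obtain
\[
D_i(y)\le\|f\|_\infty\,y\sum_{j\notin A^*}\Prob[r_j+y\ge\delta_j]
\le\|f\|_\infty\,y\sum_{j\notin A^*}\Big(\frac{1+y}{\delta_j}\Big)^{\alpha}
\lesssim y(1+y)^\alpha\,W .
\]
The middle inequality holds term by term. It is trivial if $\delta_j\le1+y$, and
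otherwise $\delta_j-y\ge\delta_j/(1+y)$ and \ref{D1} applies. The last inequality
is \eqref{eq:margin}.

Since $w_i\ge1-W\ge1/2$, we have $\E[M_i^{\alpha+2}]\lesssim1$. Since $\eta\le1$,
we also have $1+\eta M_i\le2M_i$. Hence
\begin{equation}\label{eq:opt}
S_i(\lambda,\eta)\lesssim\eta\,W\,\E[M_i^2(1+\eta M_i)^\alpha]\lesssim\eta\,W .
\end{equation}
To finish, sum \eqref{eq:subopt} over $j\notin A^*$ and \eqref{eq:opt} over the
$m$ elements of $A^*$, and use $m\le m^{1/\alpha}d^{1-1/\alpha}$. \qed

\subsection{Proofs of Theorems~\ref{thm:sto} and~\ref{thm:other}}\label{app:sto}

For $j\notin A^*$ and $k\in K_j$, the definitions and the uniqueness of $a^*$
give $0<\Delta_j\le\mu_j-\mu_k\le1$. By \ref{M3}, every basis $A$ therefore
satisfies $\langle\mu,\one_A-a^*\rangle\ge\sum_{j\in A\setminus A^*}\Delta_j$.
Consequently,
\begin{equation}\label{eq:self}
\Reg(T)\ge\sum_{t=1}^T\E\Big[\sum_{j\notin A^*}\Delta_jw_{t,j}\Big].
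\end{equation}

Let $\beta=\min\{\frac1\alpha,1-\frac1\alpha\}$ and
$\gamma=\frac{1-2\beta}{2-2\beta}$. This is the $\gamma$ of
Theorem~\ref{thm:other} when $\alpha\ne2$, and $\gamma=0$ when $\alpha=2$. Put
$b_t=(d/m)^{\frac12-\beta}/\sqrt t$. Because
$|\frac12-\frac1\alpha|=\frac12-\beta$, we have $\eta_t\le cb_t$ and
$1/(t\eta_t)\le b_t/c$. By Lemmas~\ref{lem:penalty} and~\ref{lem:local} and
\eqref{eq:rate}, there is a constant $C_1=C_1(\alpha,c)$ such that
\begin{equation}\label{eq:Usto}
U_t\le C_1\sum_{j\notin A^*}\Big(b_tw_{t,j}^\beta+\sqrt{\frac{md}{t}}\,w_{t,j}\Big)
\qquad\text{whenever }\eta_t\le1 .
\end{equation}

Set $t_0=\max\{c,4C_1\}^2\,md/\Dmin^2$. For $t>t_0$ we have
$\eta_t\le c\sqrt{md/t}\le1$ and $C_1\sqrt{md/t}\le\Dmin/4$. Moreover, for
$b,\Delta,w>0$,
\[
bw^\beta\le\frac{\Delta w}{4}+b\Big(\frac{4b}{\Delta}\Big)^{\frac{\beta}{1-\beta}},
\]
because $bw^\beta>\Delta w/4$ implies $w<(4b/\Delta)^{1/(1-\beta)}$. Apply this
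with $b=C_1b_t$, noting that $b_t^{1/(1-\beta)}=(d/m)^\gamma t^{\gamma-1}$ and
$\frac{\beta}{1-\beta}=1-2\gamma$. For $t>t_0$, \eqref{eq:Usto} then yields
\[
U_t\le\frac12\sum_{j\notin A^*}\Delta_jw_{t,j}
+O\Big(\sum_{j\notin A^*}\frac{(d/m)^\gamma\,t^{\gamma-1}}{\Delta_j^{1-2\gamma}}\Big).
\]
By \eqref{eq:Uadv}, the rounds $t\le t_0$ contribute at most
$2C_0\sqrt{mdt_0}=O(md/\Dmin)$ in total. Lemma~\ref{lem:decomp} and
\eqref{eq:self} now give
\[
\Reg(T)\le\frac{\Reg(T)}{2}
+O\Big(\sum_{j\notin A^*}\frac{(d/m)^\gamma}{\Delta_j^{1-2\gamma}}
\sum_{t=1}^Tt^{\gamma-1}\Big)+O\Big(\frac{md}{\Dmin}\Big).
\]
Since $\Reg(T)\le mT$ is finite, we may subtract $\Reg(T)/2$ from both sides.

If $\alpha=2$, the sum over $t$ is at most $1+\log T$, and
$\sum_{j\notin A^*}1/\Delta_j\le d/\Dmin$. This proves Theorem~\ref{thm:sto}. If
$\alpha\ne2$, the sum over $t$ is at most $T^\gamma/\gamma$, which proves
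Theorem~\ref{thm:other}. \qed

\end{document}
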